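# Approximation Algorithms for the Priority Facility Location Problem with Nested Outlier Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A single outlier budget in priority facility location may be spent entirely on the clients of highest priority. We study the metric problem in which, for every level $l$, at most $q_l$ clients of level at least $l$ may be outliers. For $n$ explicitly listed clients and any number of levels, we give a randomized polynomial-time $O(\log\log\log n)$-approximation algorithm that violates no budget. The same algorithm attains a constant ratio in time $q^{O(\log\log n)}$ times a polynomial, where $q$ is the total budget. In contrast, the natural linear program has integrality gap $\Omega(\log\log n)$ even with knapsack-cover inequalities, and ratio $(1-\epsilon)\ln\ln n$ is NP-hard when client multiplicities are written in binary.

**Key words:** priority facility location; outliers; multiplicative weights; approximation algorithm

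## 1 Introduction

In the Priority Facility Location Problem (PFLP), each client requests one of $L$ service levels and can only use a facility opened at that level or higher. The goal is to minimize the opening costs plus the metric connection costs. Ravi and Sinha [1] introduced the problem, and Mahdian [2] gave a primal-dual 3-approximation algorithm.

Charikar et al. [3] introduced outliers into facility location by allowing $q$ clients to stay unconnected. Luo, Han, Shuai, and Wang [4] combined the two models into the PFLP with Outliers (PFLPO) and obtained ratio 3. Luo [5] recently lowered it to 1.853.

In the PFLPO, priority makes a client more expensive to serve but gives it no protection from being dropped. We ask what happens when priority also governs the outliers. In the PFLP with Nested Outlier budgets (PFLPNO), we are given integers $q=q_1\ge q_2\ge\dots\ge q_L\ge0$, and at most $q_l$ outliers may have level $l$ or higher. Equal budgets give the PFLPO.

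The closest earlier work concerns facility location with $r$ client classes, each with its own budget. Inamdar and Varadarajan [6] gave an $O(\log r)$-approximation using knapsack-cover inequalities [7], and showed that $o(\log r)$ is NP-hard; see also Chekuri et al. [8]. Bajpai et al. [9] obtained ratio $3.936(1+\epsilon)$ for fixed $r$, and Dabas et al. [10] gave algorithms that violate the budgets. For the PFLPNO, the approach of Refs. [6, 8] leads to ratio $O(\log L)$, where $L$ can be as large as $n$.

Our main result, Theorem 1, shows that nested budgets are much easier than unrelated ones. For explicitly listed clients and every integer $t\ge1$, we give a randomized $O(t)$-approximation algorithm whose running time is $q^{O(2^{-t}\log\log n)}$ times a polynomial. For any number of levels, this gives:

- ratio $O(\log\log\log n)$ in polynomial time;
- a constant ratio in time $q^{O(\log\log n)}$ times a polynomial, which is polynomial when $q\le n^{1/\log\log n}$.

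Theorem 2 shows that these ratios are below both the integrality gap of the knapsack-cover relaxation and the hardness bound for binary multiplicities. We do not settle whether a constant ratio is possible in polynomial time for all $q$.

We group the unmet requirements by powers of two, as Bansal and Pruhs [11] do in scheduling. This leaves $O(\log q)$ scales, and losing the logarithm of their number is the usual outcome. Our main new step avoids that loss. If a partial solution cannot be completed cheaply, then it nearly coincides with the optimum on some prefix of the clients. We keep these failed solutions and use them to build better ones, choosing among them by reweighting in the spirit of Littlestone and Warmuth [12].

Section 2 gives the formulation and two covering procedures. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds.

## 2 Preliminary

A facility $i$ is a location together with a level $s_i$, and has opening cost $f_i\ge0$. Client $j$ has level $l_j$. It may be connected to $i$, at metric cost $c_{ij}$, if $l_j\le s_i$. We number the clients so that $l_1\ge\dots\ge l_n$, and write $[p]=\{1,\dots,p\}$. We assume $n\ge16$ and $1\le q<n$. The symbol $\log$ denotes the base-2 logarithm.

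A *partial solution* opens some facilities and serves some clients. We use the same letter for it and for its set of served clients. The union of partial solutions costs at most the sum of their costs.

The clients of level at least $l$ form a prefix, so the budgets can be written as

$$|Y\cap[p]|\ge b_p\qquad(p=1,\dots,n)$$

for integers $b_p\le p$, with $b_p=0$ where there is no requirement. The *deficit* of $Y$ at $p$ is $D_Y(p)=b_p-|Y\cap[p]|$.

Fix an optimal solution $J^*$ of cost OPT, and let $S_i$ be the set of clients it connects to $i$. Then

$$D_Y(p)\le|(J^*\setminus Y)\cap[p]|-|(Y\setminus J^*)\cap[p]|.\tag{1}$$

The case $\mathrm{OPT}=0$ is checked directly. Otherwise, by trying powers of two, we may assume that we know $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

A *fractional solution* satisfies

$$0\le x_{ij}\le y_i\le1,\qquad x_j:=\sum_i x_{ij}\le1,\qquad x_{ij}=0\ \text{ if }s_i<l_j.$$

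Its cost is $\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}$. Let $P\subseteq[0,1]^n$ be the polytope of the vectors $(x_j)$ of fractional solutions of cost at most $2B$.

Mahdian's algorithm [2] serves any prescribed set of clients at cost at most three times that of any fractional solution serving them fully. Thus, for $x\in P$, scaling by at most two gives a partial solution $\mathrm{Round}(x)$ that serves exactly $\{j:x_j\ge1/2\}$ and costs at most $12B$.

Put $d=\lfloor\log q\rfloor+2$, and fix an integer $t$ with $1\le t\le\lceil\log d\rceil$. We call a running time *admissible* if it is at most $(\log n)^{O(2^{-t}d)}$ times a polynomial in the input size.

Several procedures repeat a random attempt until a checkable condition holds. We cut off each such loop according to the success probability proved for it. A polynomial factor in the running time makes the probability of any premature cutoff at most $1/2$. We ignore this event until the proof of Theorem 1.

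The first lemma is a variant of the randomized rounding in Refs. [6, 8].

**Lemma 1** Suppose we are given client sets $A_g$, integers $1\le r_g\le n$, and powers of two $1\le\kappa_g\le r_g$, such that

$$\sum_i\min\{|S_i\cap A_g|,\ r_g/\kappa_g\}\ge r_g/2\quad\text{for all }g.$$

For any integer $\tau\ge1$, we can sample, in time polynomial in the input size and $\tau$, a partial solution $X$ of expected cost $O(\tau B)$ with

$$\Pr\big[\,|X\cap A_g|<r_g/4\,\big]\le2^{-\tau\kappa_g}\quad\text{for all }g.$$

**Proof** By linear programming, find a fractional solution of cost at most $B$ with

$$\sum_i\min\Big\{\sum_{j\in A_g}x_{ij},\ \frac{r_g}{\kappa_g}y_i\Big\}\ge\frac{r_g}2\quad\text{for all }g.$$

The optimum is such a solution. Let $N$ be the least power of two with $N\ge n$. In one *draw*, each facility $i$ is picked with probability $y_i/N$, and a picked facility serves each $j$ with probability $x_{ij}/y_i$, all independently. Let $X$ be the union of $2304\tau N$ draws. Its expected cost is $O(\tau B)$.

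Fix $g$ and omit its index. Divide the draws into $2304\tau\kappa$ blocks of length $N/\kappa$. Suppose that, at the start of a block, the set $W$ of served clients of $A$ has size less than $r/4$. Since $x_j\le1$, we can choose $0\le x'_{ij}\le x_{ij}$, supported on $j\in A\setminus W$, with

$$\sum_jx'_{ij}\le ry_i/\kappa,\qquad\sum_{i,j}x'_{ij}=r/4.$$

For the analysis, keep each connection $(i,j)$ made in the block with probability $x'_{ij}/x_{ij}$. Let $K$ count the kept connections and $V\le K$ their distinct clients. Then $\mu:=\mathbb EK=r/(4\kappa)$, and

$$\mathbb EV\ge\sum_j\big(1-e^{-\sum_ix'_{ij}/\kappa}\big)\ge\mu/2,\qquad \operatorname{Var}K\le\mu(1+r/\kappa)\le8\mu^2.$$

Hence $\mathbb EV^2\le9\mu^2$. By the Paley–Zygmund inequality, $V\ge\mu/4=r/(16\kappa)$ with probability at least $1/144$.

It takes at most $4\kappa$ such successes to reach $r/4$. A binomial variable of mean $16\tau\kappa$ is below $4\kappa$ with probability at most $e^{-2\tau\kappa}$, which proves the lemma. ■

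**Lemma 2** There is a procedure Cover, with admissible running time, that takes client sets $A_g$ for $g\in G\subseteq\{0,\dots,d+4\}$. It either fails or returns a partial solution $X$ of cost $O(tB)$ with $|X\cap A_g|\ge2^g/16$ for all $g\in G$. It succeeds if $|J^*\cap A_g|\ge2^g$ for all $g\in G$.

**Proof** The output conditions can be checked, so assume the last hypothesis. Put $r_g=\lceil2^{g-1}\rceil$. Since $r_0+\dots+r_g=2^g$, there are pairwise disjoint sets $J_g\subseteq J^*\cap A_g$ of sizes $r_g$. Call the nonempty sets $J_g\cap S_i$ the *pieces* of $g$.

Let $h_g$ be the largest integer such that the pieces of size at least $h_g$ contain at least half of $J_g$. Let $\kappa_g$ be the power of two with $r_g/(2\kappa_g)<h_g\le r_g/\kappa_g$. The pieces of size at most $h_g$ contain more than half of $J_g$, so $\kappa_g$ satisfies the hypothesis of Lemma 1.

Call a piece of $g$ *large* if its size exceeds $r_g/(2\kappa_g)$. There are fewer than $2\kappa_g$ large pieces, and they contain at least $r_g/2$ clients. We build $X$ in three passes.

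*Pass 1.* Apply Lemma 1 with $\tau=t$ and with 1 in place of every $\kappa_g$. Let $G'$ be the set of indices that receive fewer than $r_g/4$ clients. By Markov's inequality, with probability at least $1/2$ the cost is $O(tB)$ and $|G'|\le4\cdot2^{-t}|G|$.

*Pass 2.* Guess $\kappa_g$ for each $g\in G'$, and apply Lemma 1 to $G'$ with $\tau=1$. Let $G''$ be the set of indices that fall short again, and put $M=\sum_{g\in G''}2\kappa_g$. Then $\mathbb EM\le\sum_{g\in G'}2\kappa_g2^{-\kappa_g}\le|G'|$. With probability at least $1/2$, the cost is $O(B)$ and $M\le4|G'|$.

*Pass 3.* The indices in $G''$ have at most $M$ large pieces. Guess how many each index has, and which of them share an optimal facility. Process these unknown facilities one at a time. For the current one, guess:

- its opening cost, rounded up to a multiple of $B/M$;
- the connection cost of each of its large pieces $Q$, rounded up in the same way;
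- for each such $Q\subseteq J_g$, the number $m_Q$ obtained by rounding the current $|Q\setminus X|$ down to a multiple of $r_g/(4\kappa_g)$.

Find a facility within the guessed opening cost that can, for each of these pieces separately, serve $\lceil m_Q\rceil$ clients of $A_g\setminus X$ within the guessed connection cost. Sorting decides this for each facility, and the optimal facility qualifies. Add the facility found and these clients to $X$. The pieces are disjoint, so this pass costs at most $\mathrm{OPT}+2B$.

For the final $X$ and $g\in G''$, summing over the large pieces of $g$ gives

$$|X\cap A_g|\ge\sum_Qm_Q\ge\sum_Q\Big(\frac{|Q|}2-|Q\cap X|\Big)\ge\frac{r_g}4-|X\cap A_g|.$$

Hence $|X\cap A_g|\ge r_g/8\ge2^g/16$.

There are $(\log n)^{O(|G'|)}(M+1)^{O(M)}=(\log n)^{O(2^{-t}d)}$ possible guesses. Guessing at random and repeating therefore takes admissible time. ■

## 3 Approximation Algorithm

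### 3.1 Description of the algorithm

The algorithm first finds $x\in P$ with $\sum_jx_j\ge n-q$ and computes $Y_{\rm init}=\mathrm{Round}(x)$. This leaves at most $2q$ clients unserved. Hence every $Y\supseteq Y_{\rm init}$ has all deficits below $2^d$.

We call $0,\dots,d-1$ the *scales*. For $Y\supseteq Y_{\rm init}$ and a scale $g$, define

$$p_g(Y)=\min\{p:D_Y(p)\ge2^g\},\qquad A_g(Y)=[p_g(Y)]\setminus Y,$$

$$e_g(Y)=2^{-g}\,|(Y\setminus J^*)\cap[p_g(Y)]|.$$

If there is no such $p$, set $p_g(Y)=e_g(Y)=\infty$. Both quantities can only increase when $Y$ grows. We use three notions:

- Scale $g$ is *safe* for $Y$ if $e_g(Y)\ge32$.
- Scale $g$ is *tight* for $Y$ if $p_g(Y)<\infty$ and $|J^*\cap A_g(Y)|<32\cdot2^g$.
- A partial solution $X$ *clears* $g$ for $Y$ if $p_g(Y)=\infty$ or $|X\cap A_g(Y)|\ge2^{g+1}$.

The first two depend on $J^*$ and are used only in the analysis.

**Lemma 3** Let $Y\supseteq Y_{\rm init}$.

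(a) If $g$ is tight for $Y$, then $g$ is not safe, and $|(Y\triangle J^*)\cap[p_g(Y)]|<64\cdot2^g$.

(b) If $X$ clears every scale for $Y$, then $Y\cup X$ is feasible.

(c) A procedure $\mathrm{Clear}(Y,G)$ either fails or returns a partial solution of cost $O(tB)$ that clears all scales in $G$. It succeeds if none of them is tight.

(d) A procedure Refine extends $Y$, at extra cost $O(tB)$, so that every positive deficit falls to at most $31/32$ of its value.

Both procedures take admissible time.

**Proof** By Formula (1), whenever $p_g(Y)<\infty$,

$$|J^*\cap A_g(Y)|\ge(1+e_g(Y))\,2^g.\tag{2}$$

This gives (a). If $2^g\le D_Y(p)<2^{g+1}$, then $A_g(Y)\subseteq[p]\setminus Y$, which gives (b).

For (c), call Cover on the sets $A_g(Y)$ with $g\in G$ and $p_g(Y)<\infty$, giving $A_g(Y)$ the index $g+5$.

For (d), call Cover on all sets $A_g(Y)$ with $p_g(Y)<\infty$, using index $g$. It succeeds by Formula (2). A deficit in $[2^g,2^{g+1})$ falls by at least $2^g/16$. ■

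The algorithm has three phases. Phase 1 makes most scales safe. Phase 2 constructs a candidate that differs from most earlier ones at every scale it does not clear. Phase 3 calls Phase 2 repeatedly until a candidate can be completed.

**Phase 1: Scale reduction phase**

To make a scale safe, we must serve clients that the unknown optimum drops. Online linear optimization lets us do so on average.

---

**Algorithm 1 Scale reduction phase**

**Input:** The instance and $Y_{\rm init}$.

**Output:** A partial solution $Y_0$ and a set $U$ of scales.

**Step 1:** Set $Y:=Y_{\rm init}$. Let $U$ be a uniformly random set of scales.

**Step 2:** While $|U|>2^{-t}d$, perform Steps 2.1 and 2.2. Abort if more than $4224t$ iterations are needed.

**Step 2.1:** For $k=1,\dots,128n$:

- Let $x^k$ maximize $\sum_{h<k}v^h\cdot x-8|U|\,\|x\|_2^2$ over $x\in P$.
- Set $Y^k:=Y\cup\mathrm{Round}(x^k)$ and $U^k:=\{g\in U:p_g(Y^k)<\infty\}$.
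- Apply Lemma 1 to the sets $A_g(Y^k)$, $g\in U^k$, with $r_g=2^g$, $\kappa_g=1$, and $\tau=3$. Repeat until the result $X^k$ costs $O(B)$ and at least half of the sets $Z_g:=X^k\cap A_g(Y^k)$ satisfy $|Z_g|\ge2^g/4$.
- Let $G^k$ be the set of these successful scales, and set $v^k:=\sum_{g\in G^k}\mathbf 1_{Z_g}/|Z_g|$.

**Step 2.2:** Choose $k$ uniformly and set $Y:=Y^k\cup X^k$. Replace $U$ by a uniformly random subset of itself.

**Step 3:** Output $Y_0:=Y$ and $U$.

---

**Lemma 4** Algorithm 1 takes polynomial time. Any output has cost $O(tB)$ and $|U|\le2^{-t}d$. With probability at least $2^{-O(d)}$, there is an output and every scale outside $U$ is safe for $Y_0$.

**Proof** Computing $x^k$ is a convex quadratic program. Lemma 1 applies by Formula (2), and each attempt succeeds with probability at least $1/2$ by Markov's inequality. Each iteration adds cost $O(B)$. It remains to prove the last claim.

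Consider an iteration in which $U$ is exactly the set of unsafe scales. We use the regret bound for follow-the-regularized-leader [13, Theorem 2.11]. For $K$ gain vectors of norm at most $\lambda$ and a nonnegative $\sigma$-strongly convex regularizer $R$, the regret against any $u\in P$ is at most $R(u)+K\lambda^2/\sigma$.

Here $K=128n$, $\lambda=|U|$, $\sigma=16|U|$, and $u=\mathbf 1_{J^*}$. Therefore

$$\frac1K\sum_kv^k\cdot(\mathbf 1_{J^*}-x^k)\le\frac{|U|}8.\tag{3}$$

Every client in $Z_g$ has $x^k_j<1/2$, so $v^k\cdot x^k\le|G^k|/2$. Define

$$\xi_k=|U\setminus U^k|+|G^k|-v^k\cdot\mathbf 1_{J^*}\in[0,|U|].$$

By Formula (3) and $|G^k|\ge|U^k|/2$, the average of $\xi_k$ is at least $|U|/8$. Hence the chosen $k$ has $\xi_k\ge|U|/16$ with probability at least $1/16$.

In Step 2.2, the quantity $\min\{e_g(Y),33\}$ rises by at least 1 for $g\in U\setminus U^k$. For $g\in G^k$, it rises by at least

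$$\min\{1,\ 2^{-g}|Z_g\setminus J^*|\}\ge\frac{|Z_g\setminus J^*|}{4|Z_g|}.$$

The total rise is at least $\xi_k/4$. So, with probability at least $2^{-|U|}/16$, the total rise is at least $|U|/64$ and the new $U$ is again the set of unsafe scales.

Suppose that the first $U$ is correct and that this event occurs in every iteration. While $u/2<|U|\le u$, the available rise is at most $33u$, so there are at most $33\cdot128=4224$ iterations. Taking $u=d,d/2,\dots,d/2^{t-1}$ shows that the algorithm does not abort and that the values $|U|$ sum to $O(d)$. All required events thus occur with probability at least $2^{-O(d+t)}=2^{-O(d)}$. ■

From now on, assume that Phase 1 has succeeded. By Lemma 3(a), the tight scales of any $H\supseteq Y_0$ belong to $U$.

**Phase 2: Candidate construction phase**

A candidate will consist of $Y_0$, one call of Round, and 220 calls of Refine. Let $\Gamma B$, with $\Gamma=O(t)$, bound the cost of every candidate.

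An earlier candidate may agree with $J^*$ up to an unknown position. Guessing one of $n$ positions for each scale would be too slow. The next lemma reduces the choice to a few checkpoints, using both the metric and the priority order.

**Lemma 5** For every partial solution $E$ of cost at most $\Gamma B$, we can compute in polynomial time a set $\Pi(E)\subseteq\{0,\dots,n\}$ of size $(\log n)^{O(1)}$ with the following property. Suppose that, for each $g\in U$, such a solution $E_g$ and a position $a_g$ satisfy $|(E_g\setminus J^*)\cap[a_g]|\le192\cdot2^g$. Then there are $a_g^+\in\Pi(E_g)$ with $a_g^+\ge a_g$, and $x\in P$, such that

$$\sum_{j\in E_g\cap[a_g^+]}(1-x_j)\le384\cdot2^g\qquad\text{for all }g\in U.\tag{4}$$

**Proof** Put $\epsilon=1/(d(\Gamma+4))$. Let $\sigma$ be the assignment of $E$, and let $n_i(p)$ count the clients of $E\cap[p]$ assigned to $i$. With $h(k)=\sum_{s=1}^k1/s$, define

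$$\Psi(p)=\sum_if_i\,h(n_i(p))+\sum_{j\in E\cap[p]}c_{\sigma(j)j}.$$

This function is nondecreasing and at most $\Gamma B\,h(n)$. For each value of $\lfloor\Psi(p)/(\epsilon^2B)\rfloor$, put the last position with that value into $\Pi(E)$. The size bound follows. For every $a$, there is $a^+\in\Pi(E)$ with $a^+\ge a$ and $\Psi(a^+)-\Psi(a)\le\epsilon^2B$.

We extend the optimum fractionally to the clients of $E$ in $(a,a^+]$. Consider two cases for their facility $i$ in $E$.

- **Case 1.** $n_i(a^+)>(1+\epsilon)n_i(a)$.

  Then $h(n_i(a^+))-h(n_i(a))\ge\epsilon/2$, so these facilities cost at most $2\epsilon B$ in total. Open them and keep their assignments in $(a,a^+]$.

- **Case 2.** $n_i(a^+)\le(1+\epsilon)n_i(a)$.

  Let $j\in(a,a^+]$ be assigned to $i$; then $n_i(a)\ge1$. For each $j'\in E\cap J^*\cap[a]$ with $\sigma(j')=i$, send a fraction $1/n_i(a)$ of $j$ to the optimal facility $i^*$ of $j'$. This is allowed because $l_j\le l_{j'}$. Its unit cost is at most $c_{ij}+c_{ij'}+c_{i^*j'}$. Each $j'$ is used with total weight at most $\epsilon$.

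The extra cost is at most $2\epsilon B+\epsilon^2B+\epsilon\Gamma B+\epsilon B\le B/d$. The mass of $E$ left unassigned in $(a,a^+]$ is at most $\epsilon|(E\setminus J^*)\cap[a]|$.

Do this for every pair $(E_g,a_g)$. Among its optimal assignment and these extensions, let each client use one that serves it to the largest extent. The total cost is at most $2B$, and the left side of Formula (4) is at most $(1+\epsilon)192\cdot2^g$. ■

We maintain a list $\mathcal E$ of earlier candidates. Each $g\in U$ has its own positive weights $w_g$ on the list, with total $W_g$. Put $\delta=1/(6d)$. If $p_g(H)<\infty$, the list members *near* $H$ at scale $g$ are

$$\mathcal N_g(H)=\{E\in\mathcal E:\ |(E\triangle H)\cap[p_g(H)]|\le128\cdot2^g\}.$$

---

**Algorithm 2 Candidate construction phase**

**Input:** $Y_0$, $U$, and the weighted list $\mathcal E$.

**Output:** A candidate $H$, a set $T\subseteq U$, and a partial solution $X$.

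Repeat Steps 1–3 until none of them fails.

**Step 1:** Independently for each $g\in U$, draw $E_g\in\mathcal E$ with probability proportional to $w_g$, and draw $a_g^+\in\Pi(E_g)$ uniformly. Find $x\in P$ satisfying Formula (4).

**Step 2:** Set $H:=Y_0\cup\mathrm{Round}(x)$, and apply Refine to it 220 times.

**Step 3:** Draw $T\subseteq U$ uniformly. Check that every $g\in T$ has $p_g(H)<\infty$ and $w_g(\mathcal N_g(H))\le\delta W_g$. Compute $X:=\mathrm{Clear}(H,\{0,\dots,d-1\}\setminus T)$.

**Step 4:** Output $(H,T,X)$.

---

**Phase 3: Completion phase**

---

**Algorithm 3 Completion phase**

**Input:** $Y_0$ and $U$.

**Output:** A feasible solution.

**Step 1:** Let $\mathcal E$ contain only the empty solution, with weight 1 for each $g\in U$.

**Step 2:** Obtain $(H,T,X)$ from Algorithm 2. If $\mathrm{Clear}(H,T)$ returns $X'$, output $H\cup X\cup X'$ and stop.

**Step 3:** For each $g\in T$, double $w_g$ on $\mathcal N_g(H)$. Then append $H$ to $\mathcal E$ with weight $\delta W_g$ for each $g\in U$, where $W_g$ is the total before doubling. Return to Step 2.

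---

By Lemma 3(b) and (c), any output is feasible and costs $O(tB)$.

### 3.2 Analysis of the algorithm

It remains to bound the number of repetitions in Algorithms 2 and 3.

**Lemma 6** Each attempt of Algorithm 2 succeeds with probability at least $(\log n)^{-O(|U|)}$.

**Proof** For $E\in\mathcal E$, define

$$\beta_g(E)=\max\{p\le n:\ |(E\triangle J^*)\cap[p]|\le192\cdot2^g\}.$$

Sort the list by nonincreasing $\beta_g$, and take the shortest initial segment of weight at least $\delta W_g$. With probability at least $\delta$, the drawn $E_g$ lies in this segment. In that case,

$$w_g(\{E:\beta_g(E)>\beta_g(E_g)\})\le\delta W_g.\tag{5}$$

Suppose this holds for all $g\in U$. Suppose also that the drawn checkpoints are those of Lemma 5 for $a_g=\beta_g(E_g)$, and that $T$ is the set of tight scales of $H$. These events together have probability at least $(\log n)^{-O(|U|)}$. We show that they make the attempt succeed.

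Step 1 succeeds by Lemma 5. By Formula (4), $\mathrm{Round}(x)$ misses at most $768\cdot2^g$ clients of $E_g\cap[a_g]$. It therefore misses at most $960\cdot2^g$ clients of $J^*\cap[a_g]$. By Formula (1) and Lemma 3(d), after Step 2,

$$D_H(p)\le960\,(31/32)^{220}\,2^g<2^g\qquad\text{for all }p\le a_g.$$

Hence $p_g(H)>\beta_g(E_g)$.

Let $g\in T$ and $E\in\mathcal N_g(H)$. By Lemma 3(a),

$$|(E\triangle J^*)\cap[p_g(H)]|\le(128+64)\,2^g.$$

Thus $\beta_g(E)\ge p_g(H)>\beta_g(E_g)$, and the weight test passes by Formula (5). No scale outside $T$ is tight, so Clear succeeds. ■

The attempt that Algorithm 2 actually accepts need not be of the kind used in this proof. The next lemma relies only on the tests that it has passed.

**Lemma 7** Step 3 of Algorithm 3 is executed at most $2d(n+1)\log(24d)$ times.

**Proof** Consider the first $R$ rounds that reach Step 3. In each of them, $\mathrm{Clear}(H,T)$ failed, so some $g\in T$ is tight for $H$. Charge the round to one such $g$.

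Fix $g\in U$ and define

$$\alpha_g(E)=\max\{p\le n:\ |(E\triangle J^*)\cap[p]|\le64\cdot2^g\}.$$

The *leader* of $g$ is the earliest list member maximizing $\alpha_g$. It changes at most $n$ times. Consider a round charged to $g$, with leader $E$. By Lemma 3(a), $\alpha_g(H)\ge p_g(H)$.

- **Case 1.** $p_g(H)>\alpha_g(E)$. Then $H$ becomes the new leader.
- **Case 2.** $p_g(H)\le\alpha_g(E)$. Then $E$ and $H$ each differ from $J^*$ in at most $64\cdot2^g$ clients of $[p_g(H)]$. So $E\in\mathcal N_g(H)$, and its weight doubles.

By the weight test, every round multiplies $W_g$ by at most $1+2\delta$. A new leader starts with at least a fraction $\delta/(1+2\delta)\ge\delta/2$ of the total weight. If it remains leader for $\ell$ rounds and its weight doubles $k$ times, then

$$(\delta/2)\,2^k\,(1+2\delta)^{-\ell}\le1,$$

so $k\le\log(2/\delta)+3\delta\ell$.

Hence at most $n+(n+1)\log(2/\delta)+3\delta R$ rounds are charged to $g$. Summing over at most $d$ scales gives

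$$R\le d(n+1)\log(4/\delta)+R/2,$$

which proves the lemma. ■

We can now state the main result.

**Theorem 1** For every integer $t\ge1$, the metric PFLPNO with $n$ explicitly listed clients, total budget $q\ge1$, and any number of levels has a randomized algorithm with the following guarantee. With probability at least $1/2$, it returns a solution that respects every budget and costs $O(t)\cdot\mathrm{OPT}$. Its running time is $q^{O(2^{-t}\log\log n)}$ times a polynomial in the input size. All hidden constants are absolute.

In particular, ratio $O(\log\log\log n)$ is achievable in polynomial time, and so is a constant ratio when $q\le n^{1/\log\log n}$.

**Proof** If $t>\lceil\log d\rceil$, use $\lceil\log d\rceil$ instead; admissible time is then polynomial.

By Lemma 4, Phase 1 succeeds with probability at least $2^{-O(d)}$. Given this, and barring a premature cutoff, Lemmas 3, 6, and 7 show that Algorithm 3 returns a feasible solution of cost $O(tB)$ in admissible time. The weights have polynomial bit length because there are polynomially many rounds.

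Since $2^d\le4q$, polynomially many independent runs raise the success probability to $1/2$. We do this for each guess of $B$, stop every run at its time bound, and return the cheapest feasible solution found. Finally,

$$(\log n)^{O(2^{-t}d)}\le(\log n)^{O(1)}\,q^{O(2^{-t}\log\log n)}.$$

The two special cases are $t=\lceil\log\log\log n\rceil$ and $t=1$. ■

The constants and the degree of the polynomial are large, and we have not tried to optimize them.

## 4 Lower Bounds

The *knapsack-cover relaxation* minimizes the cost of a fractional solution subject to

$$\sum_i\min\Big\{\sum_{j\in[p]\setminus Y}x_{ij},\ D_Y(p)\,y_i\Big\}\ge D_Y(p)\tag{6}$$

for all client sets $Y$ and all $p$ with $D_Y(p)>0$. The case $Y=\varnothing$ implies the original budget constraints.

**Theorem 2** (a) The knapsack-cover relaxation of the PFLPNO has integrality gap $\Omega(\log\log n)$.

(b) Suppose identical clients may be given by a multiplicity written in binary, and let $n$ be the total number of clients. For every $\epsilon>0$, approximating the PFLPNO within $(1-\epsilon)\ln\ln n$ is NP-hard.

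**Proof** Take a set cover instance with sets $R_1,\dots,R_m$ whose union is $[k]$, and put $M=m+1$. Create one location per set, with pairwise distances $m$ and opening cost 1 at every level.

For each $g\in R_u$, place $M^g$ clients of level $k+1-g$ at location $u$. Let $n_g$ be the number of clients in the top $g$ levels, and set $q_{k+1-g}=n_g-M^g$. Thus at least $M^g$ of these clients must be served. Since $n_{g+1}\ge n_g+M^{g+1}$, the budgets are nonincreasing in the level. Also,

$$n_g\le m(M+\dots+M^g)<M^{g+1}.$$

Every set cover gives a feasible solution of the same cost. Conversely, a solution of cost below $m$ makes no connection between different locations. Since $n_{g-1}<M^g$, it serves a client of level $k+1-g$ for every $g$, so its open locations form a cover. A solution of cost at least $m$ can be replaced by the cover consisting of all sets. The reduction therefore preserves approximation ratios, and $n<M^{k+1}$.

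For (b), we use the theorem of Dinur and Steurer [14]: for every $\epsilon'>0$, set cover with $k$ elements and polynomially many sets is NP-hard to approximate within $(1-\epsilon')\ln k$. Our multiplicities have polynomial bit length, and $\ln\ln n\le(1+o(1))\ln k$. This proves (b).

For (a), use the standard instance whose elements and sets are the nonzero vectors of $\mathbb F_2^r$, with membership given by inner product 1. Here $k=m=2^r-1$, each element lies in $M/2$ sets, and every cover has at least $r$ sets.

Open each location at the top level to extent $2/M$, and connect its clients to the same extent. The cost is less than 2. For $p=n_g$ and any $Y$, each of the $M/2$ locations containing $g$ has at least $M^g-|Y\cap[p]|=D_Y(p)$ clients in $[p]\setminus Y$. Hence Formula (6) holds. The gap exceeds $r/2$, while $\log\log n\le r+\log r$. ■
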